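# On Generic Stability of Minimizers under Canonical $L^\infty$ Perturbations in Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an optimal control problem with a free endpoint, $C^2$ data, inequality control constraints and canonical perturbations in $L^\infty$. Dontchev, Hager, Malanowski and Veliov characterized the Lipschitzian stability of its solutions. We ask how often their conditions hold, assuming neither convexity nor a constraint qualification. If the control sets are bounded and the dynamics have linear growth, then for an open and dense set of feasible parameters the problem has exactly one global solution. This solution satisfies their conditions and uniform strict complementarity, and it is a $C^1$ function of the parameter. Without the boundedness and growth hypotheses, for a residual set of parameters the same conditions hold at every $L^1$-local solution. For $L^\infty$-local solutions, and also for Pontryagin extremals, Aubin continuity can fail on an open set of parameters.

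**Mathematics Subject Classifications (2020):** 49K40, 49J15, 90C31.

**Key words:** optimal control, generic properties, Lipschitzian localization, Aubin continuity, strict complementarity, two-norm discrepancy.

## 1. Introduction

This paper concerns the size of the set of parameters for which an optimal control problem is stable. Dontchev, Hager, Malanowski and Veliov [5] studied a problem with inequality control constraints and canonical perturbations in $L^\infty$. They showed that its optimality map has a Lipschitzian localization consisting of local solutions exactly when a surjectivity condition (S) and a strong second-order sufficient condition (SSOSC) hold. We ask whether these conditions hold for a typical value of the canonical parameter.

In finite dimensions the answer is positive, by the theorem of Spingarn and Rockafellar [11]; see [6] for semialgebraic problems. In optimal control there are reasons to expect a negative answer. A nonconvex problem may have no solution. Moreover, the conditions must hold uniformly in time, while a degeneracy of codimension one is typically met at some instant. Indeed, the analog of Sard's theorem for the optimality map is false (Theorem 6.1).

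For minimizers the answer is nevertheless positive. With bounded control sets and dynamics of linear growth, existence, uniqueness, (S), (SSOSC), uniform strict complementarity and $C^1$ dependence in $L^\infty$ all hold on an *open and dense* set of feasible parameters (Theorem 3.1). For local solutions the answer depends on the norm that defines locality. Generically all $L^1$-local solutions are stable (Theorem 3.2), whereas unstable $L^\infty$-local solutions can exist for every parameter in an open set.

The closest earlier results that we know are of two kinds. Results of the first kind give well-posedness on a residual set. They include Stegall's variational principle [12] and the theorems of Ioffe and Zaslavski on nonconvex problems with a perturbed integrand [10, 13]. Domínguez Corella and Wachsmuth [4] proved in this way that a residual set of $L^\infty$ tilts of an affine problem produces a strict bang-bang minimizer. These results give neither an open set nor Lipschitz estimates.

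A result of the second kind is due to Bressan, Mazzola and Nguyen [2]. For a generic terminal cost, they obtain uniqueness and absence of conjugate points on an open dense set of initial states. Their controls are unconstrained, their dynamics are affine in the control, and their cost is uniformly convex in it. The minimization of the Hamiltonian is therefore nondegenerate by hypothesis, while here it is the main difficulty.

Section 2 treats a finite-dimensional program. The main theorems are stated in Section 3. In Section 4 we construct stable parameters, and in Section 5 we show that stability persists near them and prove the theorems. Section 6 contains counterexamples.

## 2. Mathematical Programming

Let $F$ and $g=(g^1,\dots,g^k)$ be $C^2$ functions of $(u,\lambda)\in\mathbf R^m\times\mathbf R^l$. For $\omega=(\lambda,\chi,\vartheta)$ consider the program
$$\text{minimize } F(u,\lambda)+\vartheta^{\mathsf T}u\quad\text{subject to}\quad g(u,\lambda)+\chi\le0.\tag{1}$$
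We assume that the feasible sets are uniformly bounded when $\omega$ stays bounded. The set $\Lambda$ of those $\omega$ for which (1) is feasible is then closed. Decreasing $\chi$ or changing $\vartheta$ does not lead out of $\Lambda$. We write $\mathbf 1=(1,\dots,1)$.

DEFINITION 2.1. The set $\Omega$ consists of those $\omega$ for which (1) has exactly one global solution and, at this solution, the gradients of the active constraints are linearly independent, their multipliers are positive, and the Hessian of the Lagrangian is positive definite on the common kernel of these gradients. We denote the solution by $\mathsf u(\omega)$.

The next lemma combines arguments of Fiacco [8], Clarke [3], and Spingarn and Rockafellar [11].

LEMMA 2.1. (a) *The set $\Omega$ is open. On $\Omega$ the solution and the multiplier are $C^1$, and the active index set is locally constant.*

(b) *For every $\lambda$, the set $\{(\chi,\vartheta)\mid(\lambda,\chi,\vartheta)\in\Lambda\setminus\Omega\}$ has measure zero.*

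*Proof.* (a) Let $\omega\in\Omega$ have active set $I$. Apply the implicit function theorem to the Karush–Kuhn–Tucker (KKT) equations with active set $I$. This gives a locally unique $C^1$ branch of KKT pairs, along which the three local conditions of Definition 2.1 persist.

If $\omega_j\to\omega$, then for large $j$ the program has global solutions $u_j$. Comparison with the branch shows that $u_j\to\mathsf u(\omega)$. By linear independence, the $u_j$ have multipliers that converge to the multiplier at $\omega$. Hence their active set is eventually $I$, and they lie on the branch.

(b) Fix and suppress $\lambda$, and let $V(\chi,\vartheta)$ be the optimal value. The function $V$ is lower semicontinuous, concave in $\vartheta$, and monotone in $\chi$ along lines parallel to $\mathbf 1$. By Fubini's theorem, at almost every point where $V$ is finite, $V(\chi,\cdot)$ is differentiable and there is $L\ge0$ such that
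$$V(\chi-s\mathbf 1,\vartheta)\ge V(\chi,\vartheta)-Ls\quad\text{for all small }s\ge0.$$
(The exceptional sets are Borel, since they can be described by sequences of difference quotients.)

At such a point the solution $\bar u$ is unique, because every solution is a supergradient of $V(\chi,\cdot)$. Moreover, $\bar u$ is an unconstrained local minimizer of
$$F(u)+\vartheta^{\mathsf T}u+L\max\{0,\,g^1(u)+\chi^1,\dots,g^k(u)+\chi^k\}.$$
Hence it has a KKT multiplier $\nu$.

For $I\subset\{1,\dots,k\}$ define a $C^1$ map $\Phi_I:(u,\mu)\mapsto(\vartheta,\chi)$ of $\mathbf R^{m+k}$ into itself by
$$\vartheta=-\nabla F(u)-\sum_{i\in I}\mu^i\nabla g^i(u),\qquad \chi^i=\begin{cases}-g^i(u),&i\in I,\\-g^i(u)-\mu^i,&i\notin I.\end{cases}$$
Its critical values form a null set by Sard's theorem. The images of the hyperplanes $\mu^i=0$ are also null. Discard these sets for all $I$.

Now let $I$ be the active set at $\bar u$. Then $(\vartheta,\chi)=\Phi_I(\bar u,\mu)$, where $\mu^i=\nu^i$ for $i\in I$ and $\mu^i$ is the slack otherwise. Thus $\nu^i>0$ for $i\in I$, and the Jacobian of the KKT equations with active set $I$ is nonsingular. It follows that the active gradients are independent and that the reduced Hessian is nonsingular. By the second-order necessary condition, it is positive definite. □

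For $\delta>0$ let $Y_\delta=\{(0,\chi,\vartheta)\mid\chi\le0,\ |(\chi,\vartheta)|\le\delta\}$, and let $\pi$ be the normalized $(k+m)$-dimensional Lebesgue measure on $Y_\delta$. Then $\Lambda+Y_\delta\subset\Lambda$. We write $|E|$ for the measure of $E\subset[0,1]$.

COROLLARY 2.1. *For every compact $K\subset\Lambda$ there are a compact $K'\subset\Omega$ and a Borel map $\Pi:K\to K'$ with $\Pi(\omega)-\omega\in Y_\delta$.*

*Proof.* For each $\omega\in K$, Lemma 2.1 gives $a\in Y_\delta$ and a closed ball around $\omega$ whose translate by $a$ lies in $\Omega$. Finitely many of these balls cover $K$. On each of them in turn, define $\Pi$ by the corresponding translation where it is not yet defined. □

COROLLARY 2.2. *There are measurable functions $a_j:[0,1]\to Y_\delta$ with the following property. If measurable functions $\omega_j:[0,1]\to\Lambda$ converge a.e. along a subsequence, then along this subsequence*
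$$|\{t\mid\omega_j(t)+a_j(t)\notin\Omega\}|\to0.$$

*Proof.* Let $a$ be a measurable 1-periodic function with distribution $\pi$, and put $a_j(t)=a(jt)$. The set $Z=\Lambda\setminus\Omega$ is closed. Let $\phi_N=\max\{0,1-N\operatorname{dist}(\cdot,Z)\}$, and let $\omega$ be the limit of the $\omega_j$. Then
$$\int_0^1\phi_N(\omega_j(t)+a_j(t))\,dt\to\int_0^1\!\!\int_{Y_\delta}\phi_N(\omega(t)+b)\,d\pi(b)\,dt.$$
Indeed, if all $\omega_j$ equal one step function, this follows from periodicity. The general case follows by approximation in measure, since $\phi_N$ is bounded and Lipschitz.

The left side bounds the measure in question. As $N\to\infty$, the right side tends to $\int_0^1\pi\{b\mid\omega(t)+b\in Z\}\,dt$, which is zero by Lemma 2.1(b). □

## 3. Optimal Control

The problem of [5, Section 5] is
$$(\mathrm O)_p\qquad\begin{aligned}&\text{minimize }J_p(u)=\int_0^1[\varphi(x,u,h)+\vartheta^{\mathsf T}u+\psi^{\mathsf T}x]\,dt\\&\text{subject to }\ \dot x=f(x,u,h)-\xi,\quad x(0)=0,\quad g(u,h)+\chi\le0\ \text{ a.e.},\end{aligned}$$
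where $x\in W^{1,\infty}(0,1;\mathbf R^n)$ and $u\in L^\infty(0,1;\mathbf R^m)$. The functions $\varphi$, $f$ and $g=(g^1,\dots,g^k)$ are $C^2$. The parameter $p=(h,\xi,\chi,\psi,\vartheta)$ ranges over
$$P=\mathbf R^d\times L^\infty(0,1;\mathbf R^n)\times L^\infty(0,1;\mathbf R^k)\times L^\infty(0,1;\mathbf R^n)\times L^\infty(0,1;\mathbf R^m).$$
Products carry the maximum norm. A *slice* is a subset of $P$ obtained by fixing $(h,\xi,\psi)$. We denote the set of feasible controls by $\mathcal U_p$ and put $P_0=\{p\mid\mathcal U_p\ne\emptyset\}$.

Let $z=(x,q)$ and $H(z,u,h)=\varphi+q^{\mathsf T}f$; we often suppress $h$. The optimality map $S_{\mathrm P}$ assigns to $p$ the set of all $w=(x,u,q,\nu)\in W^{1,\infty}\times L^\infty\times W^{1,\infty}\times L^\infty$ such that
$$\dot x=f-\xi,\quad x(0)=0,\qquad\dot q=-\nabla_xH-\psi,\quad q(1)=0,\tag{2}$$
$$\nabla_uH+\vartheta+\Theta^{\mathsf T}\nu=0,\quad\nu\ge0,\quad g+\chi\le0,\quad\nu^{\mathsf T}(g+\chi)=0,\tag{3}$$
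where $\Theta=\nabla_ug$.

Given such a $w$, let $I(t)$ be the active index set, and let $\Theta_I(t)$ consist of the corresponding rows of $\Theta(t)$. Put $A=\nabla_xf$, $B=\nabla_uf$, $\tilde H=H+\nu^{\mathsf T}g$ and
$$Q(v)=\frac12\int_0^1[y^{\mathsf T}H_{xx}y+2y^{\mathsf T}H_{xu}v+v^{\mathsf T}\tilde H_{uu}v]\,dt,$$
where
$$\dot y=Ay+Bv,\qquad y(0)=0.\tag{4}$$

DEFINITION 3.1. A control $u$ is *nondegenerate* for $p$ if it is the control component of some $w\in S_{\mathrm P}(p)$ that satisfies, for some $\sigma>0$:

(SC) $\ \nu^i(t)-g^i(u(t),h)-\chi^i(t)\ge\sigma$ for all $i$ and a.e. $t$;

(S) $\ |\Theta_I(t)^{\mathsf T}\mu|\ge\sigma|\mu|$ for all $\mu$ and a.e. $t$;

(SSOSC) $\ Q(v)\ge\sigma\|v\|_2^2$ for all $v\in L^2$ with $\Theta_Iv=0$ a.e.

In [5], (S) involves the constraints that are active up to a margin, and (SSOSC) involves those whose multipliers exceed a margin. Under (SC), both sets equal $I(t)$ for small margins. Hence, by [5, Theorem 5.1], nondegeneracy implies that $S_{\mathrm P}$ has a Lipschitzian localization at $(p,w)$. This means that near $(p,w)$ its graph is that of a Lipschitz function defined around $p$.

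The first theorem uses two hypotheses.

(A1) $|f(x,u,h)|\le C(1+|x|)$, with $C$ uniform for $(u,h)$ in bounded sets.

(A2) The sets $U(h,\chi)=\{u\in\mathbf R^m\mid g(u,h)+\chi\le0\}$ are uniformly bounded for $(h,\chi)$ in bounded subsets of $\mathbf R^d\times\mathbf R^k$.

THEOREM 3.1. *Under* (A1) *and* (A2) *there is a set $G\subset P_0$, open in $P$, with the following properties.*

(a) *For $p\in G$, problem $(\mathrm O)_p$ has exactly one global solution $u(p)$, and it is nondegenerate. The corresponding $w(p)\in S_{\mathrm P}(p)$ is a $C^1$ function from $G$ to $W^{1,\infty}\times L^\infty\times W^{1,\infty}\times L^\infty$.*

(b) *The set $G$ is dense in $P_0$, and this remains true within every slice. More precisely, let $p\in P_0$, and let $R>0$ bound the $L^\infty$ norms of the feasible controls for all parameters near $p$. Then for all $\gamma,\eta>0$ there is $\tilde p\in G$ in the slice of $p$ such that*
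$$\|\tilde\chi-\chi\|_\infty\le\eta,\qquad\|\tilde\vartheta-\vartheta\|_\infty\le2\gamma R+\eta,\tag{5}$$
$$J_{\tilde p}(u)\ge J_{\tilde p}(u(\tilde p))+\gamma\|u-u(\tilde p)\|_2^2\quad\text{for all }u\in\mathcal U_{\tilde p}.\tag{6}$$

We call $\bar u\in\mathcal U_p$ an *$L^1$-local solution* if, for some $R>\|\bar u\|_\infty$ and $\rho>0$, it minimizes $J_p$ among the feasible controls with $\|u\|_\infty\le R$ and $\|u-\bar u\|_1\le\rho$. Global solutions, strong local minima and Pontryagin minima are all of this kind. The second theorem needs only the $C^2$ smoothness of the data.

THEOREM 3.2. *Let $\Sigma$ be $P$ or a slice. For all $p$ in a residual subset of $\Sigma$, problem $(\mathrm O)_p$ has at most countably many $L^1$-local solutions, and each of them is nondegenerate. In particular, $S_{\mathrm P}$ has a Lipschitzian localization at each of them.*

Under (A1) and (A2), Stegall's principle shows that the tilts $\vartheta$ for which a feasible problem has no solution form a meager set. Theorem 3.1 shows that the feasible parameters without a solution form a nowhere dense set. Note also that if $u$, $\nu$ and $\chi$ are continuous, then (SC) forces $I(t)$ to be constant. Thus a condition that excludes all junction points in the continuous setting is typical in $P$.

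*Remark 3.1.* The factor 2 in (5) cannot be lowered. Take $f=\varphi=0$, $g=|u|^2-1$ and $p=0$, so that every $R>1$ is admissible. For $\eta<1$, (6) forces $|u(\tilde p)|^2=1-\tilde\chi$ a.e. Testing (6) with $-u(\tilde p)$ gives $\|\tilde\vartheta\|_\infty\ge2\gamma\sqrt{1-\eta}$.

## 4. Quadratic Growth

Throughout this section (A1) and (A2) hold. Let $z_{u,p}$, or simply $z_u$, be the solution of (2). It does not depend on $(\chi,\vartheta)$. For $u$ and $p$ in bounded sets, Gronwall's inequality shows that $z_{u,p}$ is bounded in $W^{1,\infty}$ and that
$$\|z_{u,p}-z_{u',p'}\|_\infty+|J_p(u)-J_{p'}(u')|\le C(\|u-u'\|_1+\|p-p'\|).\tag{7}$$

For $\varepsilon\ge0$ we apply Section 2 with $\lambda=(z,h)$ and $F=H-\varepsilon|u|^2$. We denote this program by $(1)_\varepsilon$ and the associated objects by $\Omega_\varepsilon$ and $\mathsf u_\varepsilon$.

We use the minimum principle in the following form. *If $u$ minimizes $J_p-\varepsilon\|\cdot\|_2^2$ over an $L^1$ neighborhood of $u$ in $\mathcal U_p$, then for a.e. $t$ the point $u(t)$ is a global solution of $(1)_\varepsilon$ at $(z_u(t),h,\chi(t),\vartheta(t))$.* It follows from the expansion
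$$J_p(u')-J_p(u)=\int_0^1[H(z_u,u')-H(z_u,u)+\vartheta^{\mathsf T}(u'-u)]\,dt+O(\|u'-u\|_1^2),$$
by measurable selection and variations on sets of small measure.

We call a minimizer *well posed* if every minimizing sequence converges to it in $L^1$. The first lemma is a case of Stegall's principle [12], which has a short proof here.

LEMMA 4.1. *Let $\mathcal M$ be nonempty, bounded in $L^\infty$ and closed in $L^1$. Let $\mathcal F$ be bounded and $L^1$-continuous on $\mathcal M$. Then for a dense set of $\theta\in L^\infty$, the functional $\mathcal F_\theta=\mathcal F+\langle\theta,\cdot\rangle$ has a well-posed minimizer on $\mathcal M$.*

*Proof.* Let $O_N$ consist of those $\theta$ for which, for some $\alpha>0$, the set $\{\mathcal F_\theta\le\inf\mathcal F_\theta+\alpha\}$ has $L^2$ diameter less than $1/N$. The set $O_N$ is open because $\mathcal M$ is bounded.

Given $\theta$ and $\tau,\alpha>0$, let $\bar u$ minimize $\mathcal F_\theta-\tau\|\cdot\|_2^2$ to within $\alpha$. For $\theta'=\theta-2\tau\bar u$ we have
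$$\mathcal F_{\theta'}(u)\ge\mathcal F_{\theta'}(\bar u)-\alpha+\tau\|u-\bar u\|_2^2\quad\text{on }\mathcal M.$$
Thus $\theta'\in O_N$ when $\alpha/\tau$ is small. Since $\tau$ is arbitrary, $O_N$ is dense. By Baire's theorem $\bigcap_NO_N$ is dense, and for $\theta$ in this set all minimizing sequences are Cauchy. □

Fix $c\in L^1$ and $r>0$, and put $D_s=\{u\mid\|u-c\|_1\le sr\}$.

LEMMA 4.2. *Let $p_j\to p$ and $u_j\in\mathcal U_{p_j}$.*

(a) *There are $\hat u_j\in\mathcal U_p$ with $\|\hat u_j-u_j\|_1\to0$.*

(b) *Suppose that $u_0$ is a well-posed minimizer of $J_p$ on $\mathcal U_p\cap D_{s+1}$, that $u_j\in D_s$, and that $\limsup J_{p_j}(u_j)\le J_p(u_0)$. Then $u_j\to u_0$ in $L^1$.*

*Proof.* For a.e. $t$ the sequence $u_j(t)$ is bounded, and its cluster points lie in $U(h,\chi(t))$. Hence this set is nonempty and its distance from $u_j(t)$ tends to zero. A measurable selection of nearest points gives (a), by dominated convergence. In (b), the $\hat u_j$ eventually belong to $D_{s+1}$, and by (7) they form a minimizing sequence. □

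Now fix $(h,\xi,\psi)$, and let $J$ be the cost with $\vartheta=0$. It is $C^2$ on $L^\infty$, with
$$J'(u)v=\langle\nabla_uH,v\rangle,\qquad J''(u)[v,v]=\int_0^1[y^{\mathsf T}H_{xx}y+2y^{\mathsf T}H_{xu}v+v^{\mathsf T}H_{uu}v]\,dt.\tag{8}$$
Here the coefficients are evaluated along $(z_u,u)$, and $y$ solves (4). Introduce the remainders
$$\Delta_J(u,v)=J(u+v)-J(u)-J'(u)v,$$
$$\Delta_H(z,u,v)=H(z,u+v)-H(z,u)-\nabla_uH(z,u)^{\mathsf T}v.$$

The next lemma is related to the decomposition principle of Bonnans and Osmolovskii [1]. Here the base control is changed as well, and the increment need not be small in any norm.

LEMMA 4.3. *For each $R$ there is a function $\kappa$, with $\kappa(e)\to0=\kappa(0)$ as $e\to0$, that has the following property. Let $\bar u$, $\tilde u$ and $\tilde u+v$ be bounded by $R$, and let $\tilde u=\bar u$ outside $E$. Let $v'$ equal $v$ outside $E$ and $0$ on $E$. Then*
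$$\Big|\Delta_J(\tilde u,v)-\Delta_J(\bar u,v')-\int_E\Delta_H(z_{\bar u},\tilde u,v)\,dt\Big|\le\kappa(|E|)\,\|v\|_2^2.$$

*Proof.* Put $e=|E|$. We write $o(1)$ for quantities that tend to zero with $e$, uniformly in all other variables.

For $s\in[0,1]$, the controls $u_s=\tilde u+sv$ and $u_s'=\bar u+sv'$ are bounded by $R$ and agree outside $E$. By (7), $\|z_{u_s}-z_{u_s'}\|_\infty\le Ce$. Hence the coefficients in (4) and (8) along these two controls are bounded and differ by $o(1)$ uniformly outside $E$. In particular, they differ by $o(1)$ in $L^2$. Also $\|v-v'\|_1\le e^{1/2}\|v\|_2$.

The corresponding solutions $y,y'$ of (4) therefore satisfy
$$\|y\|_\infty+\|y'\|_\infty\le C\|v\|_2,\qquad\|y-y'\|_\infty\le o(1)\|v\|_2.$$
Substitution in (8) gives
$$J''(u_s)[v,v]-J''(u_s')[v',v']=\int_Ev^{\mathsf T}H_{uu}(z_{u_s},u_s)v\,dt+o(1)\|v\|_2^2.$$

In the last integral we may replace $z_{u_s}$ by $z_{\bar u}$. Indeed, if $\|v\|_2\le e^{1/4}$, then $\|z_{u_s}-z_{\bar u}\|_\infty=o(1)$ by (7). Otherwise
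$$\int_E|v|^2\,dt\le4R^2e\le4R^2e^{1/2}\|v\|_2^2,$$
so both versions of the integral are $o(1)\|v\|_2^2$. It remains to multiply by $1-s$ and integrate over $s$. □

DEFINITION 4.1. A pair $(\tilde p,\tilde u)$ is *$\gamma$-regular*, where $\gamma>0$, if:

(R1) the function $\tilde\omega=(z_{\tilde u,\tilde p},\tilde h,\tilde\chi,\tilde\vartheta)$ takes its values a.e. in a compact subset of $\Omega_0$, and $\tilde u=\mathsf u_0(\tilde\omega)$;

(R2) $\|\tilde u-c\|_1<2r$, and $J_{\tilde p}(u)\ge J_{\tilde p}(\tilde u)+\gamma\|u-\tilde u\|_2^2$ for all $u\in\mathcal U_{\tilde p}\cap D_3$.

PROPOSITION 4.1. *Let $p$ and $R$ be as in Theorem* 3.1(b). *Suppose that either*

(i) *$D_1$ contains all controls bounded by $R$, and $\gamma>0$ is arbitrary; or*

(ii) *$J_p$ has a well-posed minimizer $u_0$ on $\mathcal U_p\cap D_5$, this minimizer lies in $D_1$, and $\gamma>0$ is sufficiently small.*

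*Then for every $\eta>0$ there is a $\gamma$-regular pair $(\tilde p,\tilde u)$ such that $\tilde p$ lies in the slice of $p$ and satisfies* (5).

The proof uses two familiar devices. Subtracting a quadratic term and converting it into a tilt produces quadratic growth; compare Fabian [7]. Adding noise makes most instants nondegenerate, much as in Harsanyi's purification theorem [9]; here the noise is a fast oscillation in time. We then repair the remaining instants, and Lemma 4.3 shows that the repair preserves minimality.

*Proof.* Let $\delta>0$ be small, and put $\varepsilon=\gamma+\delta$. We may assume that $R$ bounds the feasible controls whenever $\chi$ is changed by at most $2\delta$.

*Step 1: oscillation.* Take $a_j=(0,a_j^\chi,a_j^\vartheta)$ from Corollary 2.2 for $(1)_\varepsilon$. Define $p_j$ in the slice of $p$ by
$$\chi_j=\chi+a_j^\chi,\qquad\vartheta_j=\vartheta+a_j^\vartheta+\theta_j.$$
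Then $\mathcal U_p\subset\mathcal U_{p_j}$. By Lemma 4.1 we can choose $\theta_j$ with $\|\theta_j\|_\infty\le\delta/j$ so that $J_{p_j}-\varepsilon\|\cdot\|_2^2$ has a minimizer $u_j$ on $\mathcal U_{p_j}\cap D_4$.

We have $u_j\in D_{3/2}$ for all $j$. In case (i) this is clear. In case (ii),
$$\|p_j-p\|\le2\delta,\qquad J_{p_j}(u_j)\le J_{p_j}(u_0)+\varepsilon R^2,$$
so Lemma 4.2(b) shows that $\sup_j\|u_j-u_0\|_1\to0$ as $\gamma,\delta\to0$.

By the minimum principle, $u_j(t)$ solves $(1)_\varepsilon$ at
$$\omega_j(t)=(z_{u_j}(t),h,\chi(t),\vartheta(t)+\theta_j(t))+a_j(t).$$
All $\omega_j$ take their values in one compact set $K\subset\Lambda$. By the Arzelà–Ascoli theorem we pass to a subsequence along which $z_{u_j}$ converges uniformly. Corollary 2.2 then gives $|\{\omega_j\notin\Omega_\varepsilon\}|\to0$. Since $\Omega_\varepsilon$ is an increasing union of compact sets, there are sets $E_j$ with $|E_j|\to0$ and compact sets $K_j\subset\Omega_\varepsilon$ such that $\omega_j(t)\in K_j$ for $t\notin E_j$.

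*Step 2: repair.* Let $\Pi:K\to K'\subset\Omega_\varepsilon$ be given by Corollary 2.1. Fix a large $j$, and write $E=E_j$, $\bar u=u_j$ and $\bar z=z_{\bar u}$. Define
$$\omega^\sharp=(\bar z,h,\tilde\chi,\vartheta^\sharp)=\begin{cases}\omega_j&\text{outside }E,\\\Pi(\omega_j)&\text{on }E.\end{cases}$$
Put $\tilde u=\mathsf u_\varepsilon(\omega^\sharp)$ and $\tilde z=z_{\tilde u}$. Then $\|\tilde\chi-\chi\|_\infty\le2\delta$, so $\|\tilde u\|_\infty\le R$. Also $\tilde u=\bar u$ outside $E$, so $\|\tilde z-\bar z\|_\infty\le C|E|$. Complete the definition of $\tilde p$ by
$$\tilde\vartheta=\vartheta^\sharp-2\varepsilon\tilde u+\nabla_uH(\bar z,\tilde u)-\nabla_uH(\tilde z,\tilde u).\tag{9}$$
Then $\|\tilde\vartheta-\vartheta\|_\infty\le3\delta+2\varepsilon R+C|E|$. This gives (5) for small $\delta$ and large $j$.

Set
$$\ell=\nabla_uH(\tilde z,\tilde u)+\tilde\vartheta=\nabla_uH(\bar z,\tilde u)+\vartheta^\sharp-2\varepsilon\tilde u.$$
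The optimality of $\mathsf u_\varepsilon(\omega^\sharp)$ in $(1)_\varepsilon$ means that, pointwise,
$$\ell^{\mathsf T}v+\Delta_H(\bar z,\tilde u,v)\ge\varepsilon|v|^2\quad\text{whenever }\tilde u+v\in U(h,\tilde\chi).\tag{10}$$

*Step 3: proof of* (R1). Let $L$ be the essential range of $(\omega^\sharp,\tilde z)$. It is compact, and its first projection lies in $K_j\cup K'\subset\Omega_\varepsilon$. The formulas of Step 2 define $\tilde u$, $\tilde\vartheta$, $\ell$ and $\tilde\omega=(\tilde z,h,\tilde\chi,\tilde\vartheta)$ as continuous functions on $L$, and (10) holds at every point of $L$.

By (A2), the variables in (10) are bounded independently of $j$. Since $|\tilde z-\bar z|\le C|E|$ on $L$, uniform continuity of $H_{uu}$ gives, for large $j$,
$$|\Delta_H(\tilde z,\tilde u,v)-\Delta_H(\bar z,\tilde u,v)|\le\delta|v|^2.$$
Thus, at every point of $L$, the vector $\tilde u$ is the unique global solution of $(1)_0$ at $\tilde\omega$, and the objective grows at least by $\gamma|v|^2$.

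This program has the same constraints as $(1)_\varepsilon$ at $\omega^\sharp$, and the same objective gradient $\ell$ at $\tilde u$. Hence linear independence and positivity of the multipliers carry over. Together with quadratic growth, linear independence implies that the reduced Hessian is positive definite. Therefore $\tilde\omega(L)$ is a compact subset of $\Omega_0$.

*Step 4: proof of* (R2). For large $j$ we have $\|\tilde u-\bar u\|_1\le2R|E|<r/2$, so $\|\tilde u-c\|_1<2r$.

Let $u=\tilde u+v\in\mathcal U_{\tilde p}\cap D_3$, and define $v'$ as in Lemma 4.3. The control $\bar u+v'$ equals $\bar u$ on $E$. Outside $E$ it equals $u$, and there $\tilde\chi=\chi_j$. Hence it belongs to $\mathcal U_{p_j}\cap D_4$, and the minimality of $\bar u$ gives
$$\langle\ell,v'\rangle+\Delta_J(\bar u,v')\ge\varepsilon\|v'\|_2^2.$$
Add the integral of (10) over $E$ and apply Lemma 4.3:
$$J_{\tilde p}(u)-J_{\tilde p}(\tilde u)=\langle\ell,v\rangle+\Delta_J(\tilde u,v)\ge(\varepsilon-\kappa(|E|))\|v\|_2^2.$$
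For large $j$ we have $\kappa(|E|)\le\delta$, which proves (R2). □

## 5. Generic Stability

PROPOSITION 5.1. *Assume* (A1) *and* (A2), *and let $(\tilde p,\tilde u)$ be $\gamma$-regular. Then there are an open neighborhood $O$ of $\tilde p$ in $P$ and a $C^1$ function $w(\cdot)$ on $O$ with the following properties. For $p\in O$, the point $w(p)$ belongs to $S_{\mathrm P}(p)$ and satisfies* (SC), (S) *and* (SSOSC). *Its control $u(p)$ is the unique minimizer of $J_p$ on $\mathcal U_p\cap D_2$.*

*Proof. Step 1: nondegeneracy at $\tilde p$.* Let $\nu(t)$ be the multiplier of $(1)_0$ at $\tilde\omega(t)$. Then (2) and (3) hold. Conditions (SC) and (S) follow from Lemma 2.1(a) and the compactness in (R1).

Let $v\in L^\infty$ satisfy $\Theta_Iv=0$. Consider the equations
$$g^i(\tilde u+sv+\Theta_I^{\mathsf T}\mu,\tilde h)+\tilde\chi^i=0,\qquad i\in I(t),$$
for a bounded function $\mu$ with $\mu(t)\in\mathbf R^{I(t)}$. At $(s,\mu)=0$, the derivative in $s$ vanishes, and the derivative $\Theta_I\Theta_I^{\mathsf T}$ in $\mu$ is invertible by (S). The implicit function theorem in $L^\infty$ gives a solution $\mu(s)=o(s)$.

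The resulting controls $u_s=\tilde u+sv+o(s)$ are feasible for small $s$, by (SC). Along them $J_{\tilde p}$ coincides with the Lagrangian $J_{\tilde p}+\langle\nu,g+\tilde\chi\rangle$, whose first derivative at $\tilde u$ is zero. Hence
$$J_{\tilde p}(u_s)-J_{\tilde p}(\tilde u)=s^2Q(v)+o(s^2),$$
and (R2) gives $Q(v)\ge\gamma\|v\|_2^2$. For $v\in L^2$, apply this to $v$ set equal to zero where $|v|>N$, and let $N\to\infty$. This proves (SSOSC).

*Step 2: continuation.* Substitute $u=\mathsf u_0(z,h,\chi,\vartheta)$ in (2). By (R1), the resulting boundary value problem is a $C^1$ equation for $(z,p)$ near $(z_{\tilde u},\tilde p)$ in $W^{1,\infty}\times P$. Its linearization in $z$ consists of $2n$ linear differential equations with $2n$ boundary conditions. It is therefore invertible if its kernel is trivial.

Let $(y,\zeta)$ belong to the kernel, and let $v$ and $\mu$ be the induced variations of the control and of the active multipliers. Then (4) holds, $\zeta(1)=0$, and
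$$-\dot\zeta=A^{\mathsf T}\zeta+H_{xx}y+H_{xu}v,$$
$$B^{\mathsf T}\zeta+H_{ux}y+\tilde H_{uu}v+\Theta_I^{\mathsf T}\mu=0,\qquad\Theta_Iv=0.$$
Consequently
$$0=\int_0^1\frac{d}{dt}(\zeta^{\mathsf T}y)\,dt=-2Q(v).$$
Thus $v=0$, and then $y=\zeta=0$.

The implicit function theorem gives a locally unique $C^1$ solution $z(p)$, and with it a $C^1$ function $w(p)\in S_{\mathrm P}(p)$. For $p$ near $\tilde p$, the sets $I(t)$ are unchanged, and (SC) and (S) persist. The coefficients of $Q$ and the orthogonal projections onto $\ker\Theta_I(t)$ depend continuously on $p$ in $L^\infty$. Hence (SSOSC) persists too.

*Step 3: optimality.* Suppose that $p_j\to\tilde p$ and that $u_j$ minimizes $J_{p_j}$ on $\mathcal U_{p_j}\cap D_2$. For large $j$, the control $u(p_j)$ belongs to this set. By (R2) and Lemma 4.2(b), $u_j\to\tilde u$ in $L^1$.

Thus $u_j$ eventually lies in the interior of $D_2$ and satisfies the minimum principle. By (7), the functions $\omega_j=(z_{u_j,p_j},h_j,\chi_j,\vartheta_j)$ converge to $\tilde\omega$ in $L^\infty$. They eventually take their values in $\Omega_0$, and then $u_j=\mathsf u_0(\omega_j)$. Hence $z_{u_j,p_j}$ solves the boundary value problem of Step 2, and by (2) it converges in $W^{1,\infty}$. Local uniqueness gives $u_j=u(p_j)$ for large $j$.

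We conclude that, on some open neighborhood $O$ of $\tilde p$, the control $u(p)$ lies in $D_2$ and is the only possible minimizer. Let $p\in O$. Lemma 4.1 gives parameters $p_j\to p$, differing from $p$ only in $\vartheta$, for which a minimizer exists. This minimizer is $u(p_j)$. Passing to the limit shows that $u(p)$ is a minimizer. □

*Proof of Theorem 3.1.* Let $G$ be the union of all open subsets of $P$ on which (a) holds. Since the solution and its multipliers are unique, (a) holds on $G$.

To prove (b), we may decrease $\eta$. Take $c=0$ and $r=R$, and apply Proposition 4.1(i). For small $\eta$, all feasible controls for parameters near $\tilde p$ lie in $D_1$. Proposition 5.1 then shows that $\tilde p\in G$, and (R2) is (6). □

*Proof of Theorem 3.2. Step 1.* First assume (A1) and (A2), and fix $c$ and $r$. Let $M(p)$ be the set of those minimizers of $J_p$ on $\mathcal U_p\cap D_5$ that lie in $D_1$. Let $\mathcal E$ be the set of $p\in\Sigma$ for which $M(p)$ contains two elements or a degenerate element. We claim that $\mathcal E$ is nowhere dense in $\Sigma$.

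Suppose that $\mathcal E$ is dense in a nonempty relatively open set $W\subset\Sigma$. By Lemma 4.2(a), $\mathcal U_p\cap D_5\neq\emptyset$ for all $p\in W$. By Lemma 4.1 we can choose $p\in W$ so that $J_p$ has a well-posed minimizer $u_0$ on this set.

The control $u_0$ is feasible for all parameters sufficiently close to $(h,\xi,\chi-\mathbf 1/j,\psi,\vartheta)$. Hence there are $p_j\in\mathcal E$ with $p_j\to p$ and $u_0\in\mathcal U_{p_j}$. Choose $u_j\in M(p_j)$. Then $J_{p_j}(u_j)\le J_{p_j}(u_0)$, so $u_j\to u_0$ by Lemma 4.2(b). In particular, $u_0\in D_1$.

Proposition 4.1(ii) now gives a regular pair with $\tilde p\in W$. Every element of $M(p')$ minimizes $J_{p'}$ on $\mathcal U_{p'}\cap D_2$. Therefore the neighborhood of $\tilde p$ given by Proposition 5.1 does not meet $\mathcal E$. This contradiction proves the claim.

*Step 2.* In the general case, fix an integer $N$, rational numbers $r>0$ and $0<R_1<R_2$, and a point $c$ from a countable dense subset of $L^1$. Multiply $f$ by a smooth compactly supported function of $x$ that equals 1 for $|x|\le N$. Append the constraint $|u|^2+\chi^0\le0$, with a new parameter $\chi^0\in L^\infty$.

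The modified problem satisfies (A1) and (A2). Step 1 gives sets $M(p,\chi^0)$ and a nowhere dense set $\mathcal E\subset\Sigma\times L^\infty$.

Let $W^0$ be the open set of functions $\chi^0$ with essential range in $(-R_2^2,-R_1^2)$. Let $M^*(p)$ consist of the controls $u$ that belong to $M(p,\chi^0)$ for all $\chi^0\in W^0$ and satisfy $\|u\|_\infty\le R_1$ and $\|x\|_\infty<N$. At such a control the cutoff has no effect, and the new constraint is inactive with a positive margin. Thus nondegeneracy means the same in both problems.

Let $\mathcal E^*$ be the set of $p\in\Sigma$ for which $M^*(p)$ contains two elements or a degenerate element. Then $\mathcal E^*\times W^0\subset\mathcal E$, so $\mathcal E^*$ is nowhere dense.

Finally, let $\bar u$ be an $L^1$-local solution, with constants $R,\rho$ and state $\bar x$. Choose $\|\bar u\|_\infty<R_1<R_2<R$ and $N>\|\bar x\|_\infty$. By (7) for the modified problem, there is a rational $r<\rho/6$ such that all controls bounded by $R_2$ and within $L^1$ distance $6r$ of $\bar u$ have modified states in $\{|x|<N\}$. These controls have the same state and cost in both problems. If $\|\bar u-c\|_1\le r$, it follows that $\bar u\in M^*(p)$.

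There are countably many choices of $(N,r,R_1,R_2,c)$. The theorem therefore holds outside the union of the corresponding sets $\mathcal E^*$. □

For a fixed regular control set, such as a ball or a box, it is enough to tilt the cost.

COROLLARY 5.1. *In Theorem* 3.1(b), *suppose that $\chi$ is constant and that the active gradients are linearly independent at every point of $U(h,\chi)$. Then one can take $\tilde\chi=\chi$.*

*Proof.* With $(h,\chi)$ frozen, Lemma 2.1(b) holds for almost every $\vartheta$. Indeed, uniqueness follows as before, and multipliers exist by linear independence. Sard's theorem is now applied to the $\vartheta$-component of $\Phi_I$ on the $m$-dimensional manifold
$$\{u\in U(h,\chi)\mid\text{the active set at }u\text{ is }I\}\times\mathbf R^I.$$
Hence Corollaries 2.1 and 2.2 hold for this $(h,\chi)$, with $Y_\delta$ replaced by $\{(0,0,\vartheta)\mid|\vartheta|\le\delta\}$. The construction in Proposition 4.1 then leaves $\chi$ unchanged. □

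## 6. Counterexamples

An $L^1$-local solution is an $L^\infty$-local solution. It is also a Pontryagin extremal, that is, it minimizes $H+\vartheta^{\mathsf T}u$ over the control set a.e. We show that neither of these two properties can replace $L^1$-local optimality in Theorem 3.2.

We use two consequences of the Aubin continuity of $S_{\mathrm P}$ at $(p,w)$ [5, Section 2]. First, $\operatorname{dist}(w,S_{\mathrm P}(p'))\le C\|p'-p\|$ for $p'$ near $p$. Second, Aubin continuity holds at all nearby points of the graph.

THEOREM 6.1. (a) *There are polynomial data satisfying* (A1) *and* (A2) *such that, for every $p$ near $0$ in $P$, the map $S_{\mathrm P}$ fails to be Aubin continuous at some $(p,w)$ whose control is an $L^\infty$-local solution.*

(b) *The same is true, for other such data, with a Pontryagin extremal in place of an $L^\infty$-local solution.*

*Proof.* (a) Let $n=1$, $u=(a,b)$, and
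$$f=a,\qquad\varphi=-3a^2+\tfrac14b^4-xb,\qquad g=(a^2-1,\ b^2-4).$$
Write $\vartheta=(\vartheta_a,\vartheta_b)$, let $\|p\|\le1/10$, and put $\rho=(1-\chi^1)^{1/2}$.

By compactness there is $\beta$ with $|\beta|\le1/10$ such that all the sets $\{t>1-\tau\mid|\vartheta_b(t)-\beta|<\tau\}$, $\tau>0$, have positive measure. Let $\bar a$ switch once from $\rho$ to $-\rho$, at a time chosen so that $\bar x(1)=\beta$. Put $\bar b=(\bar x-\vartheta_b)^{1/3}$. Then $|\bar b|<1.1$ and $\operatorname{ess\,inf}|\bar b|=0$.

If $(a,b)$ is feasible and $\|a-\bar a\|_\infty\le1/2$, then $\bar a^2-a^2\ge|a-\bar a|$, $|b|\le2.1$ and $\|x-\bar x\|_\infty\le\|a-\bar a\|_1$. Since $\bar b$ minimizes $b^4/4-(\bar x-\vartheta_b)b$ pointwise,
$$J_p(a,b)-J_p(\bar a,\bar b)\ge(3-2.1-0.2)\|a-\bar a\|_1\ge0.$$
Thus $(\bar a,\bar b)$ is an $L^\infty$-local solution. Its adjoint satisfies $|q|\le1.2$. The multiplier of the first constraint is $3-(q+\vartheta_a)/(2\bar a)>2$, and that of the second is zero. This defines $w\in S_{\mathrm P}(p)$.

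Now replace $\vartheta_b$ by $\vartheta_b-s$, where $s>0$. At any solution of (2), (3) within distance $1/2$ of $w$, the first constraint is active and the second is inactive. Hence $a=\bar a$, $x=\bar x$ and $b^3=\bar b^3+s$. It follows that $\|b-\bar b\|_\infty\ge s^{1/3}$, which excludes Aubin continuity.

(b) Let $n=m=1$, $f=u$, $\varphi=-xu$ and $g=u^2-1$. Put
$$\rho=(1-\chi)^{1/2},\qquad\theta(t)=\vartheta(t)-\int_t^1(\xi-\psi)\,ds.$$
By (2), $\nabla_uH+\vartheta=\theta-y$, where $y=x(1)$. The minimum condition says that $u=\rho$ where $\theta<y$ and $u=-\rho$ where $\theta>y$.

For $y\in\mathbf R$, let $X_\pm(y)$ be the terminal state produced by this rule, with $u=\pm\rho$ on $\{\theta=y\}$. The function $X_+$ is right continuous, and its left limits are $X_-$. For small $p$ we have $X_+(y)<y$ on $[-1/2,-1/4]$ and $X_+(1/2)>1/2$. Hence
$$y^*=\inf\{y\ge-1/2\mid X_+(y)\ge y\}$$
satisfies $X_-(y^*)\le y^*\le X_+(y^*)$. A suitable choice of $u$ on $\{\theta=y^*\}$ gives a Pontryagin extremal with $x(1)=y^*$ and $\nu=|\theta-y^*|/(2\rho)$.

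The number $y^*$ belongs to the essential range of $\theta$. Otherwise $X_+$ would be constant and equal to $y^*$ near $y^*$, contrary to the definition of $y^*$. Thus $E=\{|\theta-y^*|<\tau\}$ has positive measure for every $\tau>0$.

On $E$, replace $\vartheta$ by $\vartheta-(\theta-y^*)$, $\chi$ by $\chi-\tau$, and $\nu$ by $0$. This gives a point of the graph of $S_{\mathrm P}$ at distance $O(\tau)$, at which the constraint is inactive on $E$ with margin $\tau$. At all graph points near this one, (3) forces $\theta$ to be constant on $E$. Arbitrarily small changes of $\vartheta$ violate this requirement. Hence Aubin continuity fails at the new point. Since $\tau$ is arbitrary, it fails at the extremal as well. □

*Remark 6.1.* No separable space of perturbations suffices in Theorem 3.1. Take $f=0$, $\varphi=u^4/4$ and $g=u^2-4$. Let $V\subset P$ be a separable subspace, and let $\{p_j\}$ be dense in its unit ball. Define $p_0$ by $\vartheta_0=-\vartheta_j$ on $(2^{-j},2^{1-j})$, with all other components zero.

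For every $p\in p_0+V$ with $\|p-p_0\|\le1$, the global solution is $u=-\vartheta^{1/3}$, and $\operatorname{ess\,inf}|\vartheta|=0$. Thus (SSOSC) fails for all these $p$. In particular, continuous perturbations are not enough.

*Remark 6.2.* Theorem 3.1 does not extend to problems with an endpoint constraint. Take $f=u$, $\varphi=-u^2$ and $g=u^2-1$, and impose $x(1)=b$ with an additional parameter $b$. The cost is strictly concave and the new constraint is affine in $u$. Hence, for small $p$, every global solution satisfies $|u|=(1-\chi)^{1/2}$ a.e. Solutions for the same small $p$ and different $b$ are therefore at $L^\infty$ distance greater than 1.
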